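\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\Ent}{\mathsf H}
\newcommand{\LD}{\operatorname{LDim}}
\newcommand{\VC}{\operatorname{VCdim}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dep}{\operatorname{depth}}

\title{Proper Private Learning of Littlestone Classes\\
with a Doubly Logarithmic Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private learner must find an accurate classifier while revealing
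little about any one example. Moran and Yan (2026) showed that a class
of Littlestone dimension $d$ can be learned with
$(\varepsilon,\delta)$-differential privacy from
$O(d\log(1/\delta)+d\log d)$ examples, at fixed accuracy, confidence
and $\varepsilon$. Their learner is improper. For proper learning,
Ghazi et al.\ (STOC 2021) gave a bound of $\widetilde O(d^6)$.
We construct a \emph{proper} learner that uses
\[
O\bigl(d\log(1/\delta)+d\log\log d\bigr)
\]
examples. This is optimal for every $\delta\le1/\log d$, even among
improper learners. The earlier bound is optimal only when $\delta$ is
polynomially small in $d$.

The learner is a variational form of the exponential mechanism: it
samples from a distribution that maximizes a regularizer minus the
expected loss. We show that it is private if the regularizer
approximately obeys the chain rule of entropy and has a small amount of
strong concavity. We then construct such a regularizer for every
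Littlestone class. Its main term measures the entropy that a decision
tree can extract from a random concept when each query has a price.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In PAC learning, an algorithm sees random examples labeled by an
unknown member of a concept class and must predict the labels of future
examples. Without further constraints there is a simple and nearly
optimal method: return any member of the class that fits the
data~\cite{BEHW}. The number of examples it needs is governed by the VC
dimension. The method is also \emph{proper}, meaning that its output
belongs to the class being learned.

Differential privacy~\cite{DMNS06,DKMMN06} rules this method out. It
allows a single example to change the probability of an outcome only by
a factor $e^\varepsilon$ and an additive term $\delta$. Private PAC
learning, introduced in~\cite{KLNRS}, is possible with small
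$\delta>0$ exactly for the classes of finite Littlestone
dimension~\cite{BLM20,ALBMM22}. For a class of Littlestone dimension
$d$, two quantitative questions follow.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item \textbf{The cost of privacy:} How does the worst-case sample
complexity depend jointly on $d$ and the privacy parameters?
\item \textbf{The cost of properness:} Does it grow if the output must
belong to the class?
\end{enumerate}

For the first question, fix the accuracy, the confidence and
$\varepsilon$. A doubly exponential bound~\cite{BLM20} was followed by
the polynomial bounds $\widetilde O(d^6)$~\cite{GGKM21} and
$\widetilde O(d^5)$~\cite{Lyu26}, and then by the bound
$O(d\log(d/\delta))$ of Moran and Yan~\cite{MY26}. Later work has
concentrated on $\delta$ polynomially small in the sample size. In that
regime Stemmer and Tsfadia~\cite{ST26} proved that $\Omega(d\log d)$
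examples can be necessary even at VC dimension two. Dharangutte and
Sanyal~\cite{DS26b} and Yu, Deng and Liu~\cite{YDL26} characterized the
improper sample complexity of each individual class in the same regime.
These results do not separate the roles of $\log d$ and
$\log(1/\delta)$, because the two are then of the same order.

Less is known about the second question. The general learners
of~\cite{MY26,DS26b,YDL26} are improper. The learner of Ghazi, Golowich,
Kumar and Manurangsi~\cite{GGKM21} is proper, but to our knowledge no
nearly linear bound was available for proper learning of general
Littlestone classes.

We give a proper learner with sample complexity
$O(d\log(1/\delta)+d\log\log d)$ (Theorem~\ref{thm:pac}). Together with
a simple lower bound (Proposition~\ref{prop:lower}), this answers both
questions for all $\delta\le1/\log d$: the worst-case sample complexity
is $\Theta(d\log(1/\delta))$, with or without properness.

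The proof has an algorithmic part and a combinatorial part. The first is
a \emph{variational exponential mechanism}, in which Shannon entropy is
replaced by any regularizer that satisfies four axioms
(Theorem~\ref{thm:mechanism}). The second is the construction of such a
regularizer. It combines a new quantity, the \emph{query entropy}
(Definition~\ref{def:query}), with the rank introduced by Moran and
Yan~\cite{MY26}.

\section{Main Results}
\label{sec:results}

Definitions are collected in Section~\ref{sec:preliminaries}. The
accuracy parameter is $\alpha$ and the failure probability is $\beta$.
We assume $0<\alpha,\beta,\delta\le1/8$ and $0<\varepsilon\le1$.
Neighboring samples differ by the insertion or deletion of one example.
All implied constants are universal, and we make no claim about running
time.

\subsection{Proper Learning with a Doubly Logarithmic Overhead}

\begin{theorem}[Proper private PAC learning]
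\label{thm:pac}
Let $\cH\subseteq\{0,1\}^{\cX}$ have Littlestone dimension
$1\le d<\infty$ and VC dimension $v$. Then $\cH$ has a proper
$(\varepsilon,\delta)$-differentially private $(\alpha,\beta)$-PAC
learner with sample complexity
\[
O\!\left(
\frac{d\log\frac1\delta+d\log\log\frac d\alpha}{\alpha\varepsilon}
+\frac{v\log\frac1\alpha+\log\frac1\beta}{\alpha}
\right).
\]
\end{theorem}

For comparison, Theorem~1 of~\cite{MY26} gives an improper learner with
sample complexity
\[
O\!\left(
\frac{d\log\frac1\delta+d\log\frac d{\alpha\varepsilon}
+\log\frac1\beta}{\alpha\varepsilon}\right).
\]
Since $v\le d$, our bound is never of larger order. Its second fraction
is the classical bound for nonprivate empirical risk
minimization~\cite{BEHW}. In the first fraction, which is the price of
privacy, $\log(d/(\alpha\varepsilon))$ has become $\log\log(d/\alpha)$
and $\beta$ no longer appears. The latter is possible because the
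underlying empirical guarantee holds with probability one. Write
$\ell_S(g)$ for the number of mistakes of $g$ on $S$, and let
$\OPT_S=\min_{h\in\cH}\ell_S(h)$.

\begin{theorem}[Proper private empirical risk minimization]
\label{thm:erm}
Let $\LD(\cH)=d\ge1$. There is an $(\varepsilon,\delta)$-differentially
private algorithm that, on every sample $S$, realizable or not, always
returns some $g\in\cH$ with
\[
\ell_S(g)\le\OPT_S+\alpha|S|
+O\!\left(\frac d\varepsilon
\Bigl(\log\frac1\delta+\log\log\frac d\alpha\Bigr)\right).
\]
\end{theorem}

Both theorems are proved in Section~\ref{sec:littlestone}.
Appendix~\ref{sec:agnostic} gives the agnostic version. The next
statement, proved in Appendix~\ref{sec:lower}, adapts a construction
used in~\cite{FX15,DS26a,YDL26} to our range of parameters.

\begin{proposition}[Lower bound]
\label{prop:lower}
For $d\ge2$ and $\delta\le(\varepsilon/8)^2$, there is a finite class
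of Littlestone dimension at most $d$ for which every
$(\varepsilon,\delta)$-differentially private $(\alpha,\beta)$-PAC
learner, proper or not, needs
$\Omega\bigl(d\log(1/\delta)/(\alpha\varepsilon)\bigr)$ examples.
\end{proposition}

Thus the first fraction in Theorem~\ref{thm:pac} is optimal up to a
constant whenever
$\delta\le\min\{(\varepsilon/8)^2,\,1/\log(d/\alpha)\}$. For fixed
$\alpha,\beta,\varepsilon$, the worst-case bounds compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|ccc}
$\delta$ & Proper~\cite{GGKM21} & Improper~\cite{MY26}
& Proper, this paper\\ \hline
$1/\log^2d$ & $\widetilde O(d^6)$ & $O(d\log d)$ & $\Theta(d\log\log d)$\\
$e^{-\sqrt{\log d}}$ & $\widetilde O(d^6)$ & $O(d\log d)$
& $\Theta(d\sqrt{\log d})$\\
$1/d^2$ & $\widetilde O(d^6)$ & $O(d\log d)$ & $\Theta(d\log d)$
\end{tabular}
\end{center}
In the customary regime, where $\delta$ is below the inverse sample
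size, the dependence on $d$ in~\cite{MY26} cannot be improved. There the
gains are properness and the confidence term. At the other extreme,
running a nonprivate learner on a random $\delta$ fraction of the data
needs only $O(v/\delta)$ examples. We do not know whether the term
$d\log\log d$ can be removed in the remaining range
$1/\log d\ll\delta\ll1$.

\subsection{A Variational Exponential Mechanism}
\label{sec:mechanism}

On a finite class, the exponential mechanism~\cite{MT07} samples from
the distribution that maximizes Shannon entropy minus $\varepsilon$
times the expected loss. Its error is controlled by the range of the
entropy, which is $\log|\cH|$. Our variant admits regularizers of much
smaller range.

\paragraph{Setup.}
A \emph{predictor} is a function $\cX\to\{0,1\}$. The \emph{depth} of a
finite family of predictors is the least depth of a decision tree,
querying points of $\cX$, that sends its members to distinct leaves.

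A \emph{state} is a finitely supported distribution $\mu$ of a pair
$(f,h)$, where $f$ is a predictor and $h\in\cH$. We call $f$
\emph{visible} and $h$ \emph{hidden}, and write $\pi_\mu$ for the law of
$f$. Fix a convex set $\Omega$ of states that contains the point mass at
$(h,h)$ for every $h\in\cH$ and is closed under conditioning on events
determined by $f$. Let $\Omega_m$ consist of the states in $\Omega$ for
which the support of $\pi_\mu$ has depth at most $m$. Fix also an
integer $M\ge1$ and a regularizer $R:\Omega\to\mathbb R$. None of these
choices depends on the sample. For a sample $S$, put
\begin{equation}
J_S(\mu)=R(\mu)-\varepsilon\,\E_\mu\ell_S(h),
\qquad
V_S=\sup_{\mu\in\Omega_M}J_S(\mu).
\label{eq:objective}
\end{equation}

Call $f$ \emph{$\zeta$-close} if some finitely supported distribution
$q$ on $\cH$ satisfies $\Pr_{g\sim q}[g(x)\ne f(x)]\le\zeta$ for every
$x\in\cX$. For each such $f$, fix one such distribution $q_f$ in
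advance. Finally, let $h_S\in\cH$ be a minimizer of $\ell_S$.

\begin{algorithm}[H]
\caption{Variational exponential mechanism}
\label{alg:mechanism}
\begin{algorithmic}[1]
\Require Sample $S$; parameters $\alpha,\varepsilon,\delta$; and
$\kappa,\zeta,W$ as in Theorem~\ref{thm:mechanism}.
\State Choose $\mu_S\in\Omega_M$ with $J_S(\mu_S)\ge V_S-\kappa$.
\State Draw $f\sim\pi_{\mu_S}$, and then draw $g\sim q_f$.
\State \Return $g$ if it satisfies~\eqref{eq:utility}, and $h_S$
otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Variational exponential mechanism]
\label{thm:mechanism}
Let $0<\gamma\le1$, $0<\kappa\le\gamma\delta^2/1024$ and
$0\le\zeta\le\alpha\kappa/2$. Assume the following.
\begin{enumerate}
\item \textbf{Closeness.} In every state of $\Omega$, for every $x$ and
every value of $f$, we have $\Pr[h(x)\ne f(x)\mid f]\le\zeta$.
\item \textbf{Bounded range.} $0\le R\le W$ on $\Omega_M$.
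\item \textbf{Chain rule.} If $\mu\in\Omega$ and $B\in\{0,1\}$ is a
function of $f$, then
\[
\E_B\,R(\mu\mid B)+(1+\gamma)\Ent(B)-R(\mu)\ge0,
\]
where $\Ent$ is Shannon entropy. If $B=f(x)$ for a point $x$, the left
side is at most $2\kappa$.
\item \textbf{Gain from mixing.} For every $S$ and all
$\mu,\mu'\in\Omega_{M+1}$,
\[
V_S\ge\frac{J_S(\mu)+J_S(\mu')}2
+\frac\gamma2\TV(\pi_\mu,\pi_{\mu'})^2-\kappa.
\]
\end{enumerate}
Then Algorithm~\ref{alg:mechanism} is
$(\varepsilon,\delta)$-differentially private, and its output $g\in\cH$
always satisfies
\begin{equation}
\ell_S(g)\le\OPT_S+\alpha|S|+\frac{W+2\log(54/\delta)}{\varepsilon}.
\label{eq:utility}
\end{equation}
\end{theorem}

We prove this in Section~\ref{sec:mechanism-proof}. The strong concavity
parameter $\gamma$ does not appear in~\eqref{eq:utility}. It only
dictates how accurate the chain rule must be. For our regularizer, the
range $W$ depends logarithmically on that accuracy.

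\section{Technical Overview}
\label{sec:overview}

We develop the construction informally in three steps. We first rederive
the privacy of the classical mechanism, then reduce its error on finite
classes, and finally remove the finiteness assumption.

\subsection{The Classical Mechanism via the Chain Rule}

Suppose $\cH$ is finite and $\pi$ maximizes
$\Ent(h)-\varepsilon\E\ell_S(h)$. Fix a point $x$. The identity
$\Ent(h)=\Ent(h(x))+\Ent(h\mid h(x))$ splits the maximization into three
problems: choose the law of $h$ given $h(x)=0$, choose its law given
$h(x)=1$, and choose the weights of the two sides. A new example at $x$
adds a constant to the loss on each side. It therefore leaves both
conditional laws unchanged, and it changes the two weights by a factor
of at most $e^\varepsilon$.

This proof uses the chain rule only for evaluations at single points. It
also tolerates an error of order $\kappa$ in that rule. The mixture of
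the two conditional optimizers is then an $O(\kappa)$-optimal solution.
If the objective is $\gamma$-strongly concave in total variation, this
mixture lies within distance $O(\sqrt{\kappa/\gamma})$ of the true
optimizer. That distance is charged to $\delta$.

\subsection{Finite Classes: Query Entropy}

Let a decision tree query a random concept at price $\kappa$ per query,
and reward it with the entropy of the leaf reached. The query entropy
$\Phi$ is the concave envelope of the best net reward. It obeys the
chain rule at $x$ up to $\kappa$, because a tree can always query $x$
first. Its range on a class of Littlestone dimension $d$ is at most
$d\log(1/\kappa)$. For example, the uniform distribution on $N$
singletons has Shannon entropy $\log N$, but its query entropy is at
most $\log(1/\kappa)$.

Query entropy need not be strongly concave, so we use
$R=\Phi+\gamma\Ent$ with $\kappa\approx\gamma\delta^2$. Its range is
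about
\[
d\log\frac1{\gamma\delta^2}+\gamma\log|\cH|.
\]
If $\log|\cH|=d\Lambda$ with $\Lambda\ge1$, the choice
$\gamma=1/\Lambda$ gives $O(d\log(\Lambda/\delta))$. An overhead of
$\Lambda$ per dimension has become an overhead of $\log\Lambda$.

\paragraph{Related ideas.}
Deriving stability from a strongly convex regularizer is
classical~\cite{BE02}, and regularizers defined by a supremum over trees
appear in online learning~\cite{SST11}. The range bound for $\Phi$ is a
weighted form of the Sauer lemma for trees~\cite{BPS09,Bhaskar21}.

\subsection{Littlestone Classes: Ranks and Merging}

On an infinite class Shannon entropy is unbounded. We therefore allow
only supports of depth at most $M=\operatorname{poly}(d/(\alpha\delta))$.
Such a support has at most $(M+1)^d$ members, so $\Lambda\approx\log M$.
This is the source of the doubly logarithmic term.

The depth constraint is not convex: mixing two states can double the
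depth. To return to depth $M$, we partition the mixture into \emph{good}
pieces, in which almost all predictors agree at each point, and merge
each piece into its majority vote. Good sets come from stable
regularity~\cite{MS14}. Merging loses Shannon entropy, and we pay for
this with the rank of Moran and Yan~\cite{MY26}. Their dimension bound
for witness sets implies that a merge which raises the rank by $t$
identifies at most $(3M+1)^t$ predictors. They offset such a count with
a bonus of order $\log(d/\delta)$ per unit of rank. Here Shannon entropy
has weight only $1/\Lambda$, so a bonus of one suffices.

Merging could also lose query entropy, which is why a state has two
coordinates. The query entropy and the loss are evaluated on the hidden
concept $h$, while merging acts on the visible predictor $f$. We
maintain the invariant that $f$ is pointwise close to the conditional
law of $h$. Thus $f$ is approximated by a mixture of concepts, and
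sampling from a fixed such mixture makes the learner proper. Passing
from an improper predictor to a nearby mixture of concepts is also the
route to properness in~\cite{GGKM21}.

\section{Technical Preliminaries}
\label{sec:preliminaries}

Logarithms are natural. A sample is a finite sequence in
$\cX\times\{0,1\}$, and $\ell_S$ counts mistakes with multiplicity.

\subsection{Learning and Privacy}

For a distribution $\cP$ on labeled examples, let $L_\cP(g)$ be the
probability that $g$ errs. An $(\alpha,\beta)$-PAC learner for $\cH$
returns $g$ with $L_\cP(g)\le\alpha$, with probability at least
$1-\beta$, whenever its examples are drawn independently from a
distribution $\cP$ labeled by a member of $\cH$. An algorithm
$\mathcal A$ is $(\varepsilon,\delta)$-differentially private if
$\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(T)\in E]+\delta$
for all neighboring $S,T$ and all events $E$. Replacing an example is a
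deletion followed by an insertion, so our upper bounds also hold for
replacement adjacency, with other constants.

We make the usual measurability assumptions on $\cH$ under which the
following holds.

\begin{lemma}[VC generalization~\cite{BEHW}]
\label{lem:vc}
Let $\VC(\cH)=v$, and let $S$ consist of
$n\ge C(v\log(1/\alpha)+\log(1/\beta))/\alpha$ independent examples from
$\cP$, where $C$ is a universal constant. With probability at least
$1-\beta$, all $g\in\cH$ with $\ell_S(g)\le\alpha n/2$ have
$L_\cP(g)\le\alpha$.
\end{lemma}

\subsection{Entropy}

We apply $\Ent$ only to finitely supported variables. Let $\eta(p)$ be
the entropy of a bit with mean $p$. It is increasing on $[0,1/2]$ and
satisfies $\eta(p)\le p\log(e/p)$. We use two standard
facts~\cite{CT06}. The first is the Gibbs principle: for real numbers
$u_i$ and a probability vector $p$,
\begin{equation}
\Ent(p)+\sum_ip_iu_i\le\log\sum_ie^{u_i},
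\quad\text{with equality for }p_i\propto e^{u_i}.
\label{eq:gibbs}
\end{equation}
The second follows from Pinsker's inequality, applied to each of
$\pi,\pi'$ and their midpoint:
\begin{equation}
\Ent\Bigl(\frac{\pi+\pi'}2\Bigr)
\ge\frac{\Ent(\pi)+\Ent(\pi')}2+\frac12\TV(\pi,\pi')^2 .
\label{eq:pinsker}
\end{equation}

\subsection{Decision Trees and Littlestone Dimension}

A \emph{decision tree} $\tau$ is a finite binary tree whose internal
nodes carry points of $\cX$. A predictor $f$ follows the edge $f(x)$ out
of a node carrying $x$. It reaches a leaf $\tau(f)$, whose depth we
denote by $|\tau(f)|$. The Littlestone dimension $\LD(G)$ is the largest
depth of a complete decision tree all of whose leaves are reached by
members of $G$. Such a tree is \emph{shattered} by $G$, and
$\LD(\emptyset)=-1$. For $A\subseteq\cX$, let $G[f,A]$ be the set of
members of $G$ that agree with $f$ on $A$.

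If $G$ is nonempty and $\LD(G)\le t$, then splitting $G$ by its value at
a point leaves one part of dimension at most $t-1$. Consequently, $G$
has a deterministic online predictor that makes at most $t$ mistakes on
any sequence labeled by a member of $G$~\cite{Littlestone88}. A class of
dimension zero has exactly one member.

\begin{lemma}[Depth]
\label{lem:depth}
Let $G,G_1,\ldots,G_k$ be finite families of predictors.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(a)] $\dep(G_1\cup\dots\cup G_k)\le\sum_i\dep(G_i)+k-1$.
\item[(b)] If $\dep(G)\le m$ and $\LD(G)\le t$, where $t\ge0$, then
$|G|\le(m+1)^t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), run the $k$ trees in succession. Each resulting leaf is reached
by at most one member of each family, and $k-1$ more queries separate
these. Part (b) is the Sauer lemma for trees~\cite{BPS09,Bhaskar21}. It
is immediate if $m=0$ or $t=0$. Otherwise, splitting at the root and
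inducting on $m$ gives $|G|\le m^t+m^{t-1}\le(m+1)^t$.
\end{proof}

\section{Proof of the Variational Mechanism}
\label{sec:mechanism-proof}

\begin{proof}[Proof of Theorem~\ref{thm:mechanism}]
The last step of the algorithm enforces~\eqref{eq:utility}, so only
privacy needs proof. The expected loss is linear in the state, so the
chain rule axiom also holds with $J_S$ in place of $R$. Conditioning on
an event determined by $f$ does not increase depth, and hence preserves
$\Omega_M$.

\paragraph{The fallback is rare.}
We show that the $g$ drawn in Step~2 violates~\eqref{eq:utility} with
probability at most $\delta/6$. Put $t=2\log(54/\delta)$. Under $\mu_S$,
let $B$ indicate the event
\[
\E[\ell_S(h)\mid f]>\OPT_S+(W+t)/\varepsilon ,
\]
and suppose that $p=\Pr[B=1]$ exceeds $\delta/12$. The point mass at
$(h_S,h_S)$ shows that $V_S\ge-\varepsilon\OPT_S$. Bounded range then
gives $J_S(\mu_S\mid B=1)\le V_S-t$. The other conditional state, if it
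exists, has value at most $V_S$. By the chain rule,
\[
V_S-\kappa\le J_S(\mu_S)\le V_S-pt+2p\log(e/p).
\]
Hence $t\le2\log(12e/\delta)+12\kappa/\delta<2\log(54/\delta)$, a
contradiction. So $p\le\delta/12$.

If $B=0$, closeness gives
$\ell_S(f)\le\OPT_S+(W+t)/\varepsilon+\zeta|S|$, where
$\zeta\le\alpha/2$. Given $f$, the expected number of sample positions
at which $g$ and $f$ differ is at most $\zeta|S|$. By Markov's
inequality, this number exceeds $\alpha|S|/2$ with probability at most
$2\zeta/\alpha\le\kappa\le\delta/12$. The claim follows.

\paragraph{Two comparison states.}
Let $S'$ be obtained from $S$ by inserting $(x,y)$. For $i\in\{0,1\}$,
let $\Omega^i$ be the set of states in $\Omega_M$ in which $f(x)=i$
always holds, and let $I=\{i:\Omega^i\ne\emptyset\}$. In every state of
$\Omega_M$, the bit $f(x)$ takes its values in $I$. For $i\in I$, put
\[
u_i^S=\sup_{\mu\in\Omega^i}J_S(\mu),
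\qquad
u_i^{S'}=u_i^S-\varepsilon\mathbf 1\{i\ne y\},
\]
and choose $\sigma^i\in\Omega^i$ with $J_S(\sigma^i)\ge u_i^S-\kappa$.
By closeness, $J_{S'}-J_S$ is within $\zeta$ of
$-\varepsilon\mathbf 1\{i\ne y\}$ on $\Omega^i$. Thus, for both
$T\in\{S,S'\}$,
\begin{equation}
\sup_{\mu\in\Omega^i}J_T(\mu)\le u_i^T+\zeta,
\qquad
J_T(\sigma^i)\ge u_i^T-\kappa-\zeta .
\label{eq:sides}
\end{equation}
Let $p^T$ be the probability vector on $I$ with
$p_i^T\propto\exp(u_i^T/(1+\gamma))$, and define
\[
\sigma_T=\sum_{i\in I}p_i^T\sigma^i .
\]
Querying $x$ first shows that $\sigma_T\in\Omega_{M+1}$. The states
$\sigma_S$ and $\sigma_{S'}$ mix the same components, and
\begin{equation}
e^{-\varepsilon}\le p_i^{S'}/p_i^S\le e^\varepsilon
\qquad(i\in I).
\label{eq:ratio}
\end{equation}

\paragraph{The comparison states are nearly optimal.}
By~\eqref{eq:gibbs}, the vector $p^T$ maximizes
$\sum_ip_iu_i^T+(1+\gamma)\Ent(p)$. Call the maximum $U_T$. Apply the
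first half of the chain rule, with $B=f(x)$, to an arbitrary state of
$\Omega_M$. With~\eqref{eq:sides}, it gives $V_T\le U_T+\zeta$. The
second half, applied to $\sigma_T$, gives
\[
J_T(\sigma_T)\ge U_T-3\kappa-\zeta\ge V_T-3\kappa-2\zeta\ge V_T-4\kappa .
\]
We also have $J_T(\mu_T)\ge V_T-\kappa$. The mixing axiom for $\mu_T$
and $\sigma_T$ therefore yields
\[
\TV(\pi_{\mu_T},\pi_{\sigma_T})^2\le7\kappa/\gamma\le(\delta/12)^2 .
\]

\paragraph{Privacy.}
Let $P_T$ be the output law on input $T$. Let $\widetilde P_T$ be the
law of $g$ when $f\sim\pi_{\sigma_T}$ and $g\sim q_f$. We have shown
that $\TV(P_T,\widetilde P_T)\le\delta/6+\delta/12=\delta/4$. The
distributions $q_f$ do not depend on the sample, so~\eqref{eq:ratio}
bounds each of $\widetilde P_S,\widetilde P_{S'}$ by $e^\varepsilon$
times the other. For every event $E$,
\[
P_S(E)\le e^\varepsilon\widetilde P_{S'}(E)+\frac\delta4
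\le e^\varepsilon P_{S'}(E)+\frac{(1+e)\delta}4
\le e^\varepsilon P_{S'}(E)+\delta .
\]
The same calculation applies with $S$ and $S'$ exchanged.
\end{proof}

\section{Query Entropy}
\label{sec:query}

Fix a class $\cH$ of Littlestone dimension $d$ and a price
$0<\kappa<1$. In this section, $h$ and $h'$ are finitely supported
random elements of $\cH$.

\begin{definition}[Query entropy]
\label{def:query}
A \emph{strategy} for $h$ consists of a finitely supported random
variable $K$, jointly distributed with $h$, and a decision tree $\tau_k$
for each value $k$ of $K$. The \emph{query entropy} of $h$ is
\[
\Phi(h)=\sup_{\text{strategies}}
\Bigl[\Ent\bigl(\tau_K(h)\mid K\bigr)-\kappa\,\E|\tau_K(h)|\Bigr].
\]
It depends only on the law of $h$. For a finitely supported variable
$Z$, we write $\Phi(h\mid Z)$ for the average query entropy of the
conditional laws of $h$ given $Z$.
\end{definition}

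\begin{lemma}[Range]
\label{lem:range}
$0\le\Phi(h)\le D$, where $D=d\log(1/\kappa)$.
\end{lemma}

\begin{lemma}[Conditioning]
\label{lem:conditioning}
For every finitely supported $Z$,
\[
\Phi(h\mid Z)\le\Phi(h)\le\Phi(h\mid Z)+\Ent(Z).
\]
In particular, $\Phi$ is concave in the law of $h$. Moreover, if
$\Pr[h\ne h']\le\zeta\le1/2$, then
$\Phi(h)\le\Phi(h')+\zeta D+\eta(\zeta)$.
\end{lemma}

\begin{lemma}[Chain rule at a point]
\label{lem:chain}
Let $x\in\cX$, and let $B$ be a random bit with
$\Pr[B\ne h(x)]\le\zeta\le1/2$. Then
\[
\Phi(h)\ge\Phi(h\mid B)+\Ent(B)-\kappa-\eta(\zeta).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
The tree with no queries gives $\Phi\ge0$. For the upper bound, give
each leaf at depth $j$ the weight $e^{-\kappa j}$. We claim that in any
tree, the leaves reached by a class of dimension at most $t$ have total
weight at most $\kappa^{-t}$. This is clear for the empty class and for
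the tree with no queries. Otherwise, one side of the root has dimension
at most $t-1$. By induction on the tree, the total weight is at most
\[
e^{-\kappa}\bigl(\kappa^{-t}+\kappa^{-(t-1)}\bigr)
=e^{-\kappa}(1+\kappa)\kappa^{-t}\le\kappa^{-t}.
\]
Now condition on $K$ and apply~\eqref{eq:gibbs} to the leaf, with $u$
equal to $-\kappa$ times its depth.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conditioning}]
Suppose we are given a strategy with variable $K_z$ for each conditional
law of $h$ given $Z=z$. Then $K=(Z,K_Z)$ defines a strategy for $h$
whose value is the average of their values. This proves the first
inequality.

For the second, take a strategy for $h$, and couple its variable $K$
with $Z$ by making them independent given $h$. Then
\[
\Ent(\tau_K(h)\mid K)\le\Ent(\tau_K(h)\mid K,Z)+\Ent(Z).
\]
Conditioned on $Z=z$, the same variable and trees form a strategy for
the conditional law of $h$. Subtracting the expected price proves the
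second inequality.

For the last claim, let $Z$ indicate $h\ne h'$. Given $Z=0$ the two
variables have the same law, so Lemma~\ref{lem:range} gives
$\Phi(h\mid Z)\le\Phi(h'\mid Z)+\zeta D$. Combine this with the two
inequalities just proved and $\Ent(Z)\le\eta(\zeta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Put $Y=h(x)$. We first show that
\begin{equation}
\Phi(h)\ge\Phi(h\mid Y)+\Ent(Y)-\kappa .
\label{eq:query-first}
\end{equation}
This is trivial if $Y$ is constant. Otherwise, let $h_i$ have the law of
$h$ given $Y=i$, and take any strategy $(K_i,\tau^i)$ for $h_i$. Realize
$(h_0,K_0)$, $(h_1,K_1)$ and $Y$ independently. Then $h_Y$ has the law
of $h$. Use $K=(K_0,K_1)$ and the tree that queries $x$ and, on answer
$i$, continues with $\tau^i_{K_i}$. Since $Y$ is independent of $K$, the
entropy of the leaf given $K$ is
\[
\Ent(Y)+\sum_i\Pr[Y=i]\,\Ent\bigl(\tau^i_{K_i}(h_i)\mid K_i\bigr).
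\]
The extra query costs $\kappa$. Taking suprema
proves~\eqref{eq:query-first}.

Apply Lemma~\ref{lem:conditioning} conditionally on $Y$, and then
conditionally on $B$:
\[
\Phi(h\mid Y)\ge\Phi(h\mid Y,B)\ge\Phi(h\mid B)-\Ent(Y\mid B).
\]
Finally,
$\Ent(Y)-\Ent(Y\mid B)=\Ent(B)-\Ent(B\mid Y)\ge\Ent(B)-\eta(\zeta)$,
because $B$ is determined by $Y$ and the indicator of $B\ne Y$.
\end{proof}

\section{Application to Littlestone Classes}
\label{sec:littlestone}

Fix $\cH$ with $\LD(\cH)=d\ge1$. We first specify the rank, the
parameters, the states and the regularizer. Section~\ref{sec:rank}
collects the facts about rank that we need, and
Section~\ref{sec:merging} proves the merging lemma.
Sections~\ref{sec:axioms} and~\ref{sec:pac} check the axioms and deduce
the main theorems.

\begin{definition}[Rank~\cite{MY26}]
For $0\le r\le d$, let $F_r$ be the set of predictors $f$ such that
\[
\LD(\cH[f,A])\ge j
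\quad\text{whenever }0\le j\le r\text{ and }|A|\le d+1-j .
\]
Put $\cU=F_0$, which contains $\cH$. The \emph{rank} $\rho(f)$ of
$f\in\cU$ is the largest $r\le d$ with $f\in F_r$.
\end{definition}

\paragraph{Parameters.}
Let $N=C_0d/(\alpha\delta)$ for a large universal constant $C_0$, and
set
\begin{gather*}
\theta=N^{-4},\qquad \zeta=2d\theta,\qquad
m=\lceil\theta^{-2}\rceil,\qquad M=(d+1)(m+1),\\
\Lambda=\log\frac{3M+1}\theta,\qquad \gamma=\frac1\Lambda,\qquad
\kappa=\frac{\gamma\delta^2}{1024},\qquad
D=d\log\frac1\kappa,\qquad W=D+2d .
\end{gather*}
We have $1\le\Lambda=O(\log N)$ and $W=O(d\log N)$, with constants that
do not depend on $C_0$. Hence
\[
\frac{\zeta W+\eta(\zeta)}{\alpha\kappa}
=O\!\left(\frac{d^2\theta\log^2N}{\alpha\delta^2}\right)
=O\!\left(\frac{\log^2N}{N^2}\right).
\]
We fix $C_0$ so large that $\zeta\le1/2$ and
\begin{equation}
2\bigl(\zeta W+\eta(\zeta)\bigr)\le\alpha\kappa .
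\label{eq:small}
\end{equation}
In particular $\zeta\le\alpha\kappa/2$, as Theorem~\ref{thm:mechanism}
requires. Since $\log N=O(\log(d/\alpha)\log(1/\delta))$, we also have
\begin{equation}
W=O\!\left(d\log\frac1\delta+d\log\log\frac d\alpha\right).
\label{eq:W}
\end{equation}

\paragraph{States and regularizer.}
Let $\Omega$ be the set of states in which $f\in\cU$ and
\begin{equation}
\Pr[h(x)\ne f(x)\mid f]\le2\theta\rho(f)
\quad\text{for every $x\in\cX$ and every value of $f$}.
\label{eq:admissible}
\end{equation}
After multiplying by the probability of the value of $f$, these
constraints are linear in the state. So $\Omega$ is convex. It is also
closed under conditioning on events determined by $f$, and it contains
the point masses at $(h,h)$. Define
\[
R(\mu)=\Phi(h)+\E\rho(f)+\gamma\Ent(f),
\qquad(f,h)\sim\mu,
\]
where $\Phi$ is the query entropy at price $\kappa$.

\subsection{Basic Properties of the Rank}
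\label{sec:rank}

The first lemma is due to Moran and Yan~\cite{MY26}; we include its
short proof. The second is a version for distributions of the
good-set argument of~\cite{MS14}, which is also used in~\cite{MY26}.

\begin{lemma}[Witnesses~\cite{MY26}]
\label{lem:witness}
We have $\LD(\cU)\le d$. Every $b\in\cU$ has a set $A_b$ of at most $d$
points such that $Q_b=\cU[b,A_b]$ satisfies
$\LD(Q_b\cap F_s)\le\rho(b)-s$ for all $0\le s\le\rho(b)$.
\end{lemma}

\begin{lemma}[Partition into good leaves]
\label{lem:good}
Let $f$ be a finitely supported random element of $F_s$. There is a
decision tree of depth at most $m$, with some of its leaves marked
\emph{good}, such that $f$ reaches a good leaf with probability at least
$1-d\theta$. Each good leaf $c$ has a \emph{majority} $b\in F_s$ that
itself reaches $c$ and satisfies
\[
\Pr[f(x)\ne b(x)\mid f\text{ reaches }c]\le\theta
\quad\text{for every }x\in\cX .
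\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
Suppose that $0\le s\le r\le d$, $|A|\le d-r$ and $\LD(\cH[b,A])\le r$.
We claim that $\LD(F_s[b,A])\le r-s$. Otherwise $F_s[b,A]$ shatters a
tree of depth $r-s+1$. For each leaf, choose $f\in F_s[b,A]$ reaching
it, and let $A'$ consist of $A$ and the points on its path. Then
$|A'|\le d+1-s$, so $\cH[f,A']$ shatters a tree of depth $s$. Attaching
these trees to the leaves shows that $\LD(\cH[b,A])\ge r+1$, a
contradiction.

Taking $A=\emptyset$, $r=d$ and $s=0$ gives $\LD(\cU)\le d$. Now let
$r=\rho(b)$. If $r=d$, take $A_b=\emptyset$. If $r<d$, then
$b\in F_r\setminus F_{r+1}$ provides a set $A_b$ with $|A_b|\le d-r$ and
$\LD(\cH[b,A_b])\le r$. The claim applies in both cases.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Grow the tree from the root. Call a node good if, given that $f$ reaches
it, every point has a label of probability at most $\theta$. Stop at
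good nodes and at depth $m$. At any other node, query a point at which
both labels have conditional probability greater than $\theta$.

Along the path of $f$, run a deterministic online predictor for $\cU$
that makes at most $d$ mistakes. Its prediction at a node depends only
on the node. So at each internal node it errs with conditional
probability greater than $\theta$. The expected path length is therefore
at most $d/\theta$. A leaf that is not good has depth $m$, and such
leaves have total probability at most $d/(\theta m)\le d\theta$.

At a good leaf, let $b(x)$ be the more likely label of $x$. All
predictors reaching the leaf agree on its path, so $b$ reaches it too.
Since $(d+1)\theta<1$, a union bound shows that on each set $A$ of at
most $d+1$ points, $b$ agrees with some member of $F_s$. The conditions
defining $F_s$ involve only such sets, so $b\in F_s$.
\end{proof}

From now on we fix one witness set $A_b$ for each $b\in\cU$.

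\subsection{Merging}
\label{sec:merging}

The next lemma shows that tripling the permitted depth barely increases
the optimal value of the objective~\eqref{eq:objective}.

\begin{lemma}[Merging]
\label{lem:merging}
For every sample $S$ and every $\mu\in\Omega_{3M}$, there is
$\mu'\in\Omega_M$ with $J_S(\mu')\ge J_S(\mu)-\kappa$.
\end{lemma}

\begin{proof}
Let $(f,h)\sim\mu$. For each rank $s$ of positive probability, apply
Lemma~\ref{lem:good} to the law of $f$ given $\rho(f)=s$. The
\emph{cell} of $f$ is its rank together with its leaf in the tree for
that rank. Let $E$ be the event that this leaf is good and that
$f\in Q_b$, where $b$ is the majority of the leaf. Both the cell and $E$
are determined by $f$. Within a good cell, $E$ fails with probability at
most $|A_b|\theta\le d\theta$. Hence $\Pr[E^c]\le2d\theta=\zeta$. Let
$\mu'$ be the law of
\[
(f',h')=
\begin{cases}
(b,h)&\text{on }E,\\
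(h_S,h_S)&\text{on }E^c.
\end{cases}
\]

\paragraph{Depth.}
The majorities that come from one rank are separated by the tree for
that rank. So the support of $f'$ is covered by $d+1$ families of depth
at most $m$ and the single predictor $h_S$. By Lemma~\ref{lem:depth}(a),
its depth is at most $(d+1)m+d+1=M$.

\paragraph{Membership in $\Omega$.}
Condition on $E$ and on a good cell with rank $s$ and majority $b$. Note
that $\rho(b)\ge s$. Fix a point $x$. By~\eqref{eq:admissible}, the
event $h(x)\ne f(x)$ has probability at most $2\theta s$. The event
$f(x)\ne b(x)$ has probability at most $\theta/(1-d\theta)\le2\theta$.
If $\rho(b)=s$, this second event is impossible: both $f$ and $b$ lie in
$Q_b\cap F_s$, which has dimension zero by Lemma~\ref{lem:witness}. In
either case, $h(x)\ne b(x)$ has probability at most $2\theta\rho(b)$.

On $E^c$ we have $f'=h'$. Each event $\{f'=b\}$ is a disjoint union of
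events of the two kinds just considered. Therefore $\mu'$
satisfies~\eqref{eq:admissible}, and $\mu'\in\Omega_M$.

\paragraph{The hidden coordinate.}
We always have $\ell_S(h')\le\ell_S(h)$, so the expected loss does not
increase. Since $\Pr[h\ne h']\le\zeta$, Lemma~\ref{lem:conditioning}
gives
\begin{equation}
\Phi(h)-\Phi(h')\le\zeta D+\eta(\zeta).
\label{eq:hidden}
\end{equation}

\paragraph{The visible coordinate.}
Let $Z$ be the indicator of $E$, and let $\Delta=\rho(f')-\rho(f)$. We
have $\Ent(f)\le\Ent(f')+\eta(\zeta)+\Ent(f\mid f',Z)$. We bound
$\gamma\Ent(f\mid f',Z)-\E\Delta$ by conditioning on each value of
$(f',Z)$.

First condition on $E$ and $f'=b$. Then $f\in Q_b$ and
$0\le\Delta\le\rho(b)$. The possible values of $f$ with $\Delta=t$ lie
in $Q_b\cap F_{\rho(b)-t}$, so they form a family of dimension at most
$t$. This family has depth at most $3M$. By Lemma~\ref{lem:depth}(b), it
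has at most $(3M+1)^t$ members. Under this
conditioning,~\eqref{eq:gibbs} and the choice of $\Lambda$ give
\[
\Ent(f)-\Lambda\,\E\Delta
\le\log\sum_{t\ge0}(3M+1)^te^{-\Lambda t}
=\log\frac1{1-\theta}\le2\theta .
\]
Multiplying by $\gamma=1/\Lambda\le1$ gives
$\gamma\Ent(f)-\E\Delta\le2\theta$.

Next condition on $E^c$. The support of $f$ has at most $(3M+1)^d$
members, so $\gamma\Ent(f)\le d$. Also $-\Delta\le d$. Averaging the two
cases, we obtain for the unconditioned variables
\begin{equation}
\bigl[\E\rho(f)+\gamma\Ent(f)\bigr]
-\bigl[\E\rho(f')+\gamma\Ent(f')\bigr]
\le\eta(\zeta)+2\theta+2d\zeta .
\label{eq:visible}
\end{equation}
Add~\eqref{eq:hidden} and~\eqref{eq:visible}. Using $2\theta\le\zeta W$
and~\eqref{eq:small}, we conclude that
\[
J_S(\mu)-J_S(\mu')\le\zeta W+2\eta(\zeta)+2\theta\le\kappa .
\qedhere
\]
\end{proof}

\subsection{Verifying the Variational Axioms}
\label{sec:axioms}

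\paragraph{Closeness.}
Ranks are at most $d$, so~\eqref{eq:admissible} gives the bound
$2d\theta=\zeta$.

\paragraph{Bounded range.}
All three terms of $R$ are nonnegative. Lemma~\ref{lem:range} gives
$\Phi(h)\le D$, and $\E\rho(f)\le d$. On $\Omega_M$,
Lemmas~\ref{lem:depth}(b) and~\ref{lem:witness} give
$\gamma\Ent(f)\le\gamma d\log(M+1)\le d$. Hence $R\le W$.

\paragraph{Chain rule.}
If $B$ is a function of $f$, then $\Ent(f)=\Ent(B)+\Ent(f\mid B)$. The
rank term is linear in the state. Therefore
\[
\E_B\,R(\mu\mid B)+(1+\gamma)\Ent(B)-R(\mu)
=\Phi(h\mid B)+\Ent(B)-\Phi(h).
\]
This is nonnegative by Lemma~\ref{lem:conditioning}. If $B=f(x)$, then
$\Pr[B\ne h(x)]\le\zeta$.Lemma~\ref{lem:chain} and~\eqref{eq:small} then bound the expression by
$\kappa+\eta(\zeta)\le2\kappa$.

\paragraph{Gain from mixing.}
Let $\mu,\mu'\in\Omega_{M+1}$ and $\bar\mu=(\mu+\mu')/2$. By
Lemma~\ref{lem:depth}(a), $\bar\mu\in\Omega_{2M+3}\subseteq\Omega_{3M}$.
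The query entropy is concave, and the rank and loss terms are linear.
With~\eqref{eq:pinsker}, this gives
\[
J_S(\bar\mu)\ge\frac{J_S(\mu)+J_S(\mu')}2
+\frac\gamma2\TV(\pi_\mu,\pi_{\mu'})^2 .
\]
Finally, Lemma~\ref{lem:merging} gives $V_S\ge J_S(\bar\mu)-\kappa$.

\subsection{Utility and PAC Learning}
\label{sec:pac}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Our parameters satisfy the conditions of Theorem~\ref{thm:mechanism},
and Section~\ref{sec:axioms} verifies its four axioms. So
Algorithm~\ref{alg:mechanism} is private and proper. Substituting
\eqref{eq:W} into~\eqref{eq:utility} gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
Run the algorithm of Theorem~\ref{thm:erm} with $\alpha/4$ in place of
$\alpha$. On a realizable sample of size $n$, it always returns
$g\in\cH$ with $\ell_S(g)\le\alpha n/4+k$, where
\[
k=O\!\left(\frac d\varepsilon
\Bigl(\log\frac1\delta+\log\log\frac d\alpha\Bigr)\right).
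\]
If $n\ge4k/\alpha$, then $\ell_S(g)\le\alpha n/2$. If $n$ also meets the
requirement of Lemma~\ref{lem:vc}, then with probability at least
$1-\beta$ over the sample, every possible output has population error at
most $\alpha$. The sum of the two requirements on $n$ is the bound in
the theorem.
\end{proof}

\appendix

\section{The Lower Bound}
\label{sec:lower}

We use independent copies of the class of lines of Feldman and
Xiao~\cite{FX15}, as in~\cite{DS26a,YDL26}. The argument deletes one
block of the sample and applies group privacy, as in~\cite{ST26}.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $r=\lfloor d/2\rfloor$, and let $q\ge4\varepsilon/\delta$ be prime.
The domain is $\{\bot\}\cup(\{1,\ldots,r\}\times\mathbb F_q^2)$. A
concept is specified by affine maps $a_1,\ldots,a_r$ on $\mathbb F_q$.
It labels $\bot$ by $0$ and labels $(j,u,w)$ by
$\mathbf 1\{w=a_j(u)\}$. Two positive points determine a line, so an
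online learner can make at most two mistakes in each block $j$. Thus the
Littlestone dimension is at most $2r\le d$.

Choose the $a_j$ independently and uniformly. An example is $(\bot,0)$
with probability $1-8\alpha$. Otherwise it is the point $(j,u,a_j(u)+b)$
with label $1-b$, where $j$, $u$ and $b\in\{0,1\}$ are independent and
uniform. Let $e_j(g)$ be the error of $g$ conditioned on block $j$. For
fixed $g$, this is an average over $u$ of $q$ pairwise independent
$[0,1]$-valued variables with mean $1/2$. Chebyshev's inequality gives
\begin{equation}
\Pr_{a_j}[e_j(g)\le1/4]\le4/q\le\delta/\varepsilon .
\label{eq:lines}
\end{equation}

Let $\mathcal A$ be a private learner run on a sample $S$ of size $n$. A
predictor with error at most $\alpha$ has $e_j\le1/4$ in at least half
of the blocks. So some fixed $j$ satisfies
$\Pr[e_j(\mathcal A(S))\le1/4]\ge3/8$. Let $S^-$ be $S$ with the
examples in block $j$ deleted. It is independent of $a_j$,
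so~\eqref{eq:lines} applies to $\mathcal A(S^-)$. By Markov's
inequality, at most $k=64\alpha n/r$ examples are deleted, except with
probability $1/8$. When this holds, iterating the privacy inequality
gives, for the fixed sample and every event $E$,
\[
\Pr[\mathcal A(S)\in E]\le
e^{\varepsilon k}\bigl(\Pr[\mathcal A(S^-)\in E]+\delta/\varepsilon\bigr).
\]
Take $E=\{g:e_j(g)\le1/4\}$ and average over the target and the sample.
We obtain $1/4\le2e^{\varepsilon k}\delta/\varepsilon$. Since
$\delta\le(\varepsilon/8)^2$, it follows that
\[
n\ge\frac r{64\alpha\varepsilon}\log\frac\varepsilon{8\delta}
\ge\frac r{128\alpha\varepsilon}\log\frac1\delta .
\qedhere
\]
\end{proof}

\section{Extension to Agnostic Learning}
\label{sec:agnostic}

Theorem~\ref{thm:erm} applies to arbitrary samples, so the same
algorithm handles the agnostic setting.

\begin{corollary}
Let $\cH$ be as in Theorem~\ref{thm:pac}. There is an
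$(\varepsilon,\delta)$-differentially private algorithm that, given
\[
O\!\left(
\frac{d\log\frac1\delta+d\log\log\frac d\alpha}{\alpha\varepsilon}
+\frac{v+\log\frac1\beta}{\alpha^2}\right)
\]
independent examples from any distribution $\cP$, returns $g\in\cH$ with
$L_\cP(g)\le\inf_{h\in\cH}L_\cP(h)+\alpha$ with probability at least
$1-\beta$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:erm} with $\alpha/4$ in place of $\alpha$. The
first term in the sample size ensures that
$\ell_S(g)\le\OPT_S+\alpha|S|/2$. By uniform convergence for VC
classes~\cite{Talagrand94}, the second ensures that, with probability at
least $1-\beta$, every $h\in\cH$ satisfies
$\bigl|L_\cP(h)-\ell_S(h)/|S|\bigr|\le\alpha/4$. Combining these bounds
proves the claim.
\end{proof}

\end{document}
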